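\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\dL}{\textsf{dL}}
\newcommand{\bx}[1]{[#1]\,}
\newcommand{\dm}[1]{\langle #1\rangle\,}
\newcommand{\cmp}{\succcurlyeq}
\newcommand{\true}{\mathit{true}}
\newcommand{\rl}[3]{\text{#1}\;\;\dfrac{#2}{#3}}

\title{A Circular Cut Proof of Liveness Rules\\ for Polynomial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan and Platzer derived sixteen liveness proof rules in differential dynamic logic from four sound axioms about existence and topology.
Their result concerns polynomial ordinary differential equations (ODEs) whose goals and domains are formulas of real arithmetic.
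This paper gives a shorter proof of it, with the same Lipschitz, boundedness and topological side conditions.
The main step is a circular differential cut.
Suppose that each of two arithmetic formulas holds for as long as the other does, and that one holds initially.
Then both hold along the entire solution, provided that they cover the state space or that one is open and the other closed.
This consequence of the connectedness of time gives both topological axioms and replaces every use of barrier certificates.
Fifteen of the rules become instances of a single rule, and the sixteenth needs one differential invariant.

\medskip\noindent
\textbf{Keywords:} differential equations, liveness, differential dynamic logic, circular reasoning
\end{abstract}

\section{Introduction}

To verify that a hybrid system completes its task, one has to show that its continuous motions arrive somewhere.
For an ordinary differential equation (ODE), this is the \emph{liveness} property: the solution reaches a goal $P$ in finite time and lies in a domain $Q$ up to and including that moment.
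A proof must exclude a solution that slows down forever, one that ceases to exist too early, and one that leaves $Q$ just as it enters $P$.

Tan and Platzer~\cite{TP19} found that several published arguments miss one of these possibilities.
They added four axioms to differential dynamic logic (\dL) and derived corrected versions of those arguments, together with new ones.
Their main result is spread over their Lemmas~2--4 and Corollaries~5--16.
We collect it in one statement.
Each axiom and rule is written out below with its side conditions.

\begin{theorem}[Tan and Platzer~\cite{TP19}]\label{thm:main}
For polynomial ODEs, with domains and postconditions in first-order real arithmetic:
\begin{enumerate}
\item[(a)] Axioms DR$\langle\cdot\rangle$ and K$\langle\&\rangle$ of Lemma~\ref{lem:ref} derive in the base calculus of Section~\ref{sec:calc}.
\item[(b)] Axioms COR, SAR, GEx and BEx are sound under the side conditions of Lemmas~\ref{lem:ref} and~\ref{lem:ex}.
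\item[(c)] The sixteen rules of Corollaries~\ref{cor:dv}--\ref{cor:lyap}, under the side conditions stated there, derive from the base calculus and the four axioms in (b).
\end{enumerate}
\end{theorem}

The original proof starts from a known liveness property and refines it step by step into the desired one.
The proof here assumes that liveness fails.
That assumption and the premises of the rule then give two formulas $A,B$, each of which holds for as long as the other does.
Closing this circle traps the solution in a set $S$ in which it cannot stay.
This simplifies the proof in three ways:
\begin{itemize}
\item The axioms COR and SAR have separate supremum arguments with nested cases in~\cite{TP19}. Here both follow from the observation that two time intervals coincide.
\item Four derivations in~\cite{TP19} use the strict barrier certificate rule, which is obtained there from the complete axiomatization of ODE invariants~\cite{PT18}. The circular cut does this work too, so neither that rule nor the completeness theory is needed.
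\item The argument that adds a clock and bounds a variant occurs in six derivations in~\cite{TP19}. Here it occurs once, and rules with and without domains share their derivations (Table~\ref{tab:inst}).
\end{itemize}
Section~\ref{sec:cc} proves (a) and (b), and Section~\ref{sec:rules} proves (c).
Appendix~\ref{app:calc} checks three routine facts about boxes, and Appendix~\ref{app:cex} shows why certain side conditions are needed.

\begin{table}[t]
\centering
\caption{Fifteen liveness rules as instances of rule L (Lemma~\ref{lem:L}). Rules without a domain constraint have $Q\equiv\true$.}
\label{tab:inst}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|lll|l}
\hline
Rules & $A$ & $B$ & $S$ & \\ \hline
dV$_\cmp$, dV$_\cmp^k$, dV$_\cmp\&$ & $\neg(p\cmp0)$ & $Q$ & $A\land B$ & Cor.~\ref{cor:dv}\\
dV$_=$, dV$_=^M$, dV$_=\&$, dV$_=^M\&$ & $p<0$ & $Q\land p\le0$ & $A\land B$ & Cor.~\ref{cor:eq}\\
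SP, SP$_b$, SP$_c$, SP$\&$, SP$_c^k\&$ & $\neg(P\land Q)$ & $Q$ & $S$ & Cor.~\ref{cor:sp}\\
E$_c\&$ & $\neg(P\land Q)$ & $Q$ & $Q\land\neg P$ & Cor.~\ref{cor:sp}\\
SLyap, SLyap$\&$ & $\neg P$ & $Q$ & $K\land\neg P$ & Cor.~\ref{cor:lyap}\\ \hline
\end{tabular}
\end{table}

\section{Background}

This section fixes the continuous fragment of \dL~\cite{P17,P18}, in the setting of~\cite{TP19}.

\subsection{Syntax}

Terms are polynomials with rational coefficients.
The letters $A,B,C,F,G,K,P,Q,R,S$ denote first-order formulas of real arithmetic, and $\cmp$ stands for $\ge$ or $>$.
Fix a polynomial ODE $x'=f(x)$ with $x=(x_1,\dots,x_n)$.
Since the ODE rarely changes, modalities display only their domain:
\[
\bx{Q}F\equiv[x'=f(x)\,\&\,Q]\,F,\qquad \dm{Q}F\equiv\langle x'=f(x)\,\&\,Q\rangle\,F.
\]
For $Q\equiv\true$ we write $\Box F$ and $\Diamond F$.
The corresponding modalities for the clocked system $x'=f(x),t'=1$ are $\Box_tF$ and $\Diamond_tF$.
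Variables without a differential equation are \emph{parameters}, and an expression is \emph{constant} if all of its free variables are parameters.
The terms $\varepsilon,p_0,d$ are always constant.
The Lie derivative of $p$ along the system in use is $\dot p$, and its $i$-th iterate is $\dot p^{(i)}$, with $\dot p^{(0)}=p$.
The order $k$ in a proof rule is at least $1$.

\subsection{Semantics}

Each initial state has a unique right-maximal solution, defined on $[0,T)$ with $0<T\le\infty$.
A formula \emph{holds at time $s$} if it is true in the state that this solution reaches at time $s$.
Then $\bx{Q}F$ says that $F$ holds at every $s<T$ for which $Q$ holds on all of $[0,s]$, and $\dm{Q}F$ says that $F$ holds at some such $s$.
A formula is \emph{open}, \emph{closed}, \emph{bounded} or \emph{compact} if it defines such a set of points $x\in\mathbb R^n$ for every value of the parameters.
Global Lipschitz continuity of $f$ is read in the same way.

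Three textbook facts are used.
\begin{enumerate}
\item[(F1)] Every formula of real arithmetic is equivalent to a Boolean combination of polynomial sign conditions~\cite{BCR}.
\item[(F2)] Solutions of polynomial ODEs are real analytic~\cite[Theorem 1.3]{Chi}.
\item[(F3)] A right-maximal solution with $T<\infty$ is unbounded~\cite[Theorem 1.4]{Chi}.
\end{enumerate}

\subsection{Proof Calculus}\label{sec:calc}

The \emph{base calculus} consists of the classical sequent calculus, all valid formulas of real arithmetic, and the following standard principles of \dL.
As in~\cite{TP19}, constant assumptions may be kept in the premises of every rule.

\begin{lemma}[Base axioms and proof rules~\cite{P17,P18,PT18}]
The following are sound. In dGt, the variable $t$ is fresh.
\begin{gather*}
\langle\cdot\rangle\;\;\dm{Q}F\leftrightarrow\neg\bx{Q}\neg F
\qquad
\textup{K}\;\;\bx{Q}(F\to G)\to(\bx{Q}F\to\bx{Q}G)\\[4pt]
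\textup{DX}\;\;Q\land\bx{Q}F\to F
\qquad
\textup{DMP}\;\;\bx{Q}(Q\to R)\to(\bx{R}F\to\bx{Q}F)\\[4pt]
\rl{dW}{Q\vdash F}{\Gamma\vdash\bx{Q}F}
\qquad
\rl{dC}{\Gamma\vdash\bx{Q}C\quad\Gamma\vdash\bx{Q\land C}F}{\Gamma\vdash\bx{Q}F}\\[4pt]
\rl{dI}{Q\vdash\dot p\ge\dot q}{\Gamma,p\cmp q\vdash\bx{Q}p\cmp q}
\qquad
\rl{dGt}{\Gamma,t=0\vdash\Diamond_tF}{\Gamma\vdash\Diamond F}
\end{gather*}
\end{lemma}

Only the special cases of DX and dGt that we need are shown.
The base calculus is contained in that of~\cite{TP19}.
It has the following routine consequences (Appendix~\ref{app:calc}):
\begin{align*}
\text{M}\quad&\bx{R}F_1,\dots,\bx{R}F_m\vdash\bx{Q}G
 &&\text{whenever } Q\vdash R \text{ and } Q,F_1,\dots,F_m\vdash G,\\
\text{Tr}\quad&\bx{R}C,\ \bx{C}F\vdash\bx{R}F,\\
\text{Inc}\quad&p\cmp0,\ \bx{R}\dot p\ge0\vdash\bx{R}p\cmp0.
\end{align*}
By M, equivalent formulas can be exchanged in domains and postconditions. We do so without comment.

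\section{Liveness via Circular Cuts}\label{sec:cc}

Rule dC lets us assume a formula along the ODE once it has been proved.
A circular cut lets us prove each of two formulas while assuming the other.
Call the pair $(A,B)$ \emph{admissible} if
\begin{enumerate}
\item[(i)] $A\lor B$ is valid, or
\item[(ii)] one of $A,B$ is open and the other is closed.
\end{enumerate}

\begin{lemma}[Circular differential cut]\label{lem:cc}
For admissible $(A,B)$, the following axiom is sound.
\[
\textup{CC}\quad (A\lor B)\land\bx{R\land A}B\land\bx{B}A\;\to\;\bx{R}A
\]
\end{lemma}

\begin{proof}
Assume the three hypotheses, and let $R$ hold on $[0,\tau]$ with $\tau<T$. Put
\[
I_F=\{s\in[0,\tau] : F\text{ holds on }[0,s]\}.
\]
The two boxes give $I_A\subseteq I_B$ and $I_B\subseteq I_A$.
So these are one initial interval $I$, and $0\in I$ because $A\lor B$ holds initially.
It suffices to show that $I$ is open and closed in $[0,\tau]$, since connectedness then gives $\tau\in I_A$.

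In case (ii) this is immediate. By continuity of the solution, $I_F$ is open when $F$ is open and closed when $F$ is closed.

In case (i), if $[0,s)\subseteq I$, then $s\in I_A$ or $s\in I_B$, according to which formula holds at $s$. So $I$ is closed.
Now let $s\in I$ with $s<\tau$.
An analytic function has constant sign immediately to the right of $s$.
By (F1) and (F2), $B$ therefore has constant truth value on some $(s,s+\eta]\subseteq[0,\tau]$ with $\eta>0$.
Thus $B$ holds throughout this interval or $A$ does.
Either way $s+\eta\in I$, so $I$ is open.
\end{proof}

The two topological axioms of Tan and Platzer correspond to the two cases of admissibility.

\begin{lemma}[Refinement axioms~\cite{TP19}]\label{lem:ref}
Consider the following axioms, where in COR the formulas $P,Q$ are both open or both closed.
\begin{align*}
\textup{DR}\langle\cdot\rangle\quad&\bx{R}Q\to(\dm{R}P\to\dm{Q}P)\\
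\textup{K}\langle\&\rangle\quad&\bx{Q\land\neg P}\neg G\to(\dm{Q}G\to\dm{Q}P)\\
\textup{COR}\quad&\neg P\land\bx{R\land\neg P}Q\to(\dm{R}P\to\dm{Q}P)\\
\textup{SAR}\quad&\bx{R\land\neg(P\land Q)}Q\to(\dm{R}P\to\dm{Q}P)
\end{align*}
The first two derive in the base calculus.
The last two derive from CC and hence are sound.
Conversely, CC derives from COR and SAR.
\end{lemma}

\begin{proof}
By duality, $\dm{R}P\to\dm{Q}P$ is equivalent to $\bx{Q}\neg P\to\bx{R}\neg P$.
Read in this way, DR$\langle\cdot\rangle$ is Tr, K$\langle\&\rangle$ is dC, and COR follows from case (ii) of CC with $A\equiv\neg P$ and $B\equiv Q$.

For SAR, use case (i) with $A\equiv\neg(P\land Q)$ and $B\equiv Q$.
From $\bx{Q}\neg P$ we get $\bx{B}A$, so CC gives $\bx{R}A$.
Then dC gives $\bx{R}Q$, and Tr gives $\bx{R}\neg P$.\footnote{It is also noted in~\cite{TP19} that SAR is sound for non-arithmetic $Q$ if $Q$ is open or $P$ is closed. The same proof shows this. At a time $s\in I$, both $Q$ and $\neg P$ hold. One of them is open, so $B$ or $A$ persists beyond $s$ without (F1) and (F2).}

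Conversely, put $P\equiv\neg A$ and $Q\equiv B$.
In case (i), $\neg(P\land Q)$ is equivalent to $A$, so SAR gives CC.
In case (ii), COR gives CC, because its hypothesis $A$ follows from $A\lor B$ and $\bx{B}A$ by DX.
\end{proof}

By the converse, every derivation that uses CC can be carried out in the calculus of~\cite{TP19}.
The remaining two axioms say how long solutions exist.

\begin{lemma}[Existence axioms~\cite{TP19}]\label{lem:ex}
Suppose that $t$ occurs in neither $f$ nor $S$.
Axiom GEx is sound for globally Lipschitz $f$, and axiom BEx is sound for bounded $S$.
\[
\textup{GEx}\quad\Diamond_t\,t>d
\qquad\qquad
\textup{BEx}\quad\Diamond_t(\neg S\lor t>d)
\]
\end{lemma}

\begin{proof}
If either axiom fails, then $t\le d$ along the whole solution, so $T<\infty$.
For BEx, $x$ also stays in the bounded set $S$.
For GEx, $|f(x)|\le\lambda(1+|x|)$ for some $\lambda$, so the time derivative of $\log(1+|x|^2)$ is at most $4\lambda$.
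In both cases the solution is bounded on $[0,T)$, contrary to (F3).
\end{proof}

Everything from here on is a syntactic derivation.
The next rule combines a circular cut with a staging set $S$ in the sense of Sogokon and Jackson~\cite{SJ15}.

\begin{lemma}[General liveness rule]\label{lem:L}
Let $(A,B)$ be admissible, and let $f$ be globally Lipschitz or $S$ be bounded.
With fresh variables $c,\delta$, put
\[
V\equiv\exists c\,\exists\delta{>}0\,\forall x\,\big(S\to p\le c\land\dot p^{(k)}\ge\delta\big).
\]
The following rule derives from the base calculus with CC, GEx and BEx.
\[
\rl{L}{\Gamma\vdash(A\lor B)\land\bx{A}(B\land S)\qquad B\vdash Q\land(A\lor P)\qquad\Gamma\vdash V}{\Gamma\vdash\dm{Q}P}
\]
\end{lemma}

\begin{proof}
Assume $\Gamma$ and, for a contradiction, $\bx{Q}\neg P$.
The second premise and M give $\bx{B}A$.
The first premise gives $A\lor B$, $\bx{A}B$ and $\bx{A}S$.
So CC with $R\equiv\true$ yields $\Box A$, and Tr yields $\Box S$.

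It remains to derive $V\vdash\Diamond\neg S$, for which we use the Taylor bound from the proof of~\cite[Corollary 7]{TP19}.
Skolemize $c$ and $\delta$, which leaves a constant assumption.
Store the initial values of $\dot p^{(i)}$ in fresh parameters $a_i$ for $i<k$.
Add a clock with $t=0$ by dGt, and assume $\Box_tS$ for a contradiction. Put
\[
q(t)=\sum_{i<k}a_i\frac{t^i}{i!}+\delta\frac{t^k}{k!},\qquad e=p-q(t).
\]
Initially $\dot e^{(i)}=0$ for all $i<k$, and $\Box_tS$ gives $\Box_t\,\dot e^{(k)}\ge0$.
So $k$ uses of Inc give $\Box_t\,e\ge0$, and M gives $\Box_t\,q(t)\le c$.
Since $\delta>0$ and $k\ge1$, real arithmetic proves $\exists d\,\forall t\,(q(t)\le c\to t\le d)$.
Skolemizing $d$, we obtain $\Box_t(S\land t\le d)$.
This contradicts GEx if $f$ is globally Lipschitz and BEx if $S$ is bounded.
\end{proof}

The third premise of L derives from each of the following:
\begin{enumerate}
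\item[(V1)] $S\vdash p\le0\land\dot p^{(k)}\ge\varepsilon$, where $\varepsilon>0$ is in $\Gamma$;
\item[(V2)] $S\vdash\dot p^{(k)}\ge\varepsilon$, where $\varepsilon>0$ is in $\Gamma$ and $S$ is bounded;
\item[(V3)] $S\vdash\dot p^{(k)}>0$, where $S$ is compact.
\end{enumerate}
Indeed, a polynomial is bounded on a bounded set, and one that is positive on a compact set has a positive lower bound there.
So in each case the sequent, universally quantified over $x$, implies $V$ in real arithmetic, using $\varepsilon>0$ in (V1) and (V2).

\begin{example}
For the ODE $u'=-v-u,\ v'=u-v$ from~\cite{TP19}, the term $r=u^2+v^2$ satisfies $\dot r=-2r$.
Rule L proves $r=1\vdash\Diamond\,r=\frac14$ with $A\equiv S\equiv r>\frac14$, $B\equiv r\ge\frac14$, $p=-r$ and $k=1$.
The box premise closes by dW and the rest by arithmetic.
The circular cut supplies the intermediate value argument.
\end{example}

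\section{Liveness With and Without Domain Constraints}\label{sec:rules}

This section derives the sixteen rules, in the corrected forms given in~\cite{TP19}.
\emph{Derivable} means derivable from the base calculus with COR, SAR, GEx and BEx, so CC and L are available by Lemmas~\ref{lem:ref} and~\ref{lem:L}.
In each use of L, its $\Gamma$, $Q$ and $P$ are the whole antecedent, the domain and the postcondition of the desired conclusion.
Where no order $k$ is displayed, $k=1$.

\subsection{Differential Variants}

\begin{corollary}[Atomic differential variants~\cite{P10,TP19}]\label{cor:dv}
The following rules are derivable, as is dV$_\cmp$, the case $k=1$ of dV$_\cmp^k$.
Except in dV$_\cmp^*$, $f$ is globally Lipschitz.
In dV$_\cmp\&$, $Q$ is closed if $\cmp$ is $\ge$ and open if $\cmp$ is $>$.
\begin{gather*}
\rl{dV$_\cmp^k$}{\neg(p\cmp0)\vdash\dot p^{(k)}\ge\varepsilon}{\Gamma,\varepsilon>0\vdash\Diamond\,p\cmp0}
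\qquad
\rl{dV$_\cmp\&$}{\Gamma\vdash\bx{\neg(p\cmp0)}Q\quad\neg(p\cmp0),Q\vdash\dot p\ge\varepsilon}{\Gamma,\varepsilon>0,\neg(p\cmp0)\vdash\dm{Q}p\cmp0}\\[6pt]
\rl{dV$_\cmp^*$}{\neg(p\cmp0)\vdash\dot p\ge\varepsilon}{\Gamma,\ p=p_0,\ t=0,\ \Diamond_t(p_0+\varepsilon t>0)\vdash\Diamond_t\,p\cmp0}
\end{gather*}
\end{corollary}

\begin{proof}
For the first row, use L with $A\equiv\neg(p\cmp0)$, $B\equiv Q$ and $S\equiv A\land B$.
In dV$_\cmp^k$ we have $Q\equiv\true$, so $A\lor B$ is valid and dW proves $\bx{A}Q$.
In dV$_\cmp\&$ the pair is admissible by (ii), $A$ is an antecedent, and $\bx{A}Q$ is a premise.
In both cases M gives $\bx{A}(B\land S)$.
The second premise of L is a tautology, and (V1) gives the third.

For dV$_\cmp^*$, assume $\Box_t\neg(p\cmp0)$.
The premise gives $\Box_t\,\dot p\ge\varepsilon$, so Inc gives $\Box_t\,p-p_0-\varepsilon t\ge0$.
Hence $\Box_t\,p_0+\varepsilon t\le0$, which contradicts the last antecedent.
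\end{proof}

For an equational goal, it is enough to add $p\le0$ to $B$.

\begin{corollary}[Equational differential variants~\cite{TT10,TP19}]\label{cor:eq}
For globally Lipschitz $f$ and closed $Q$, the following rules are derivable.
\begin{gather*}
\rl{dV$_=$}{p<0\vdash\dot p\ge\varepsilon}{\Gamma,\varepsilon>0,p\le0\vdash\Diamond\,p=0}
\qquad
\rl{dV$_=^M$}{p=0\vdash P\quad p<0\vdash\dot p\ge\varepsilon}{\Gamma,\varepsilon>0,p\le0\vdash\Diamond P}\\[6pt]
\rl{dV$_=\&$}{\Gamma\vdash\bx{p<0}Q\quad p<0,Q\vdash\dot p\ge\varepsilon}{\Gamma,\varepsilon>0,p\le0,Q\vdash\dm{Q}p=0}\\[6pt]
\rl{dV$_=^M\&$}{Q,p=0\vdash P\quad\Gamma\vdash\bx{p<0}Q\quad p<0,Q\vdash\dot p\ge\varepsilon}{\Gamma,\varepsilon>0,p\le0,Q\vdash\dm{Q}P}
\end{gather*}
\end{corollary}

\begin{proof}
The first three rules are the last one with $Q\equiv\true$, $P\equiv p=0$, or both.
For the last, use L with $A\equiv p<0$, $B\equiv Q\land p\le0$ and $S\equiv A\land B$.
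Here $A$ is open, while $B$ is closed and holds initially.
By M, $\bx{A}Q$ gives $\bx{A}(B\land S)$.
The second premise of L follows from $Q,p=0\vdash P$, and (V1) gives the third.
\end{proof}

\subsection{Staging Sets}

\begin{corollary}[Staging sets and compact eventuality~\cite{PR07,SJ15,TP19}]\label{cor:sp}
The following rules are derivable.
In SP and SP$\&$, $f$ is globally Lipschitz.
Formula $S$ is bounded in SP$_b$, and compact in SP$_c$ and SP$_c^k\&$.
In E$_c\&$, $Q\land\neg P$ is compact.
\begin{gather*}
\rl{SP}{\Gamma\vdash\bx{\neg P}S\quad S\vdash p\le0\land\dot p\ge\varepsilon}{\Gamma,\varepsilon>0\vdash\Diamond P}
\qquad
\rl{SP$_b$}{\Gamma\vdash\bx{\neg P}S\quad S\vdash\dot p\ge\varepsilon}{\Gamma,\varepsilon>0\vdash\Diamond P}\\[6pt]
\rl{SP$_c$}{\Gamma\vdash\bx{\neg P}S\quad S\vdash\dot p>0}{\Gamma\vdash\Diamond P}
\qquad
\rl{SP$\&$}{\Gamma\vdash\bx{\neg(P\land Q)}S\quad S\vdash Q\land p\le0\land\dot p\ge\varepsilon}{\Gamma,\varepsilon>0\vdash\dm{Q}P}\\[6pt]
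\rl{SP$_c^k\&$}{\Gamma\vdash\bx{\neg(P\land Q)}S\quad S\vdash Q\land\dot p^{(k)}>0}{\Gamma\vdash\dm{Q}P}\\[6pt]
\rl{E$_c\&$}{\Gamma\vdash\bx{\neg(P\land Q)}Q\quad Q,\neg P\vdash\dot p>0}{\Gamma\vdash\dm{Q}P}
\end{gather*}
\end{corollary}

\begin{proof}
Use L with $A\equiv\neg(P\land Q)$, $B\equiv Q$ and the given $S$.
For E$_c\&$, take $S\equiv Q\land\neg P$, which is equivalent to $A\land Q$.
Both $A\lor B$ and the second premise of L are tautologies.
Every rule provides $\bx{A}S$ and $S\vdash Q$, hence $\bx{A}(B\land S)$.
The third premise follows from (V1) for SP and SP$\&$, from (V2) for SP$_b$, and from (V3) for the other three rules.
\end{proof}

The last two rules have no box premise.
A second circular cut produces the box that L needs: $p$ stays nonnegative while it increases, and outside the goal it increases while it is nonnegative.

\begin{corollary}[Set Lyapunov functions~\cite{RS10,TP19}]\label{cor:lyap}
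For compact $K$ and open $P$, the following rules are derivable.
\[
\rl{SLyap}{p\ge0\vdash K\quad\neg P,K\vdash\dot p>0}{\Gamma,p\cmp0\vdash\Diamond P}
\qquad
\rl{SLyap$\&$}{p\ge0\vdash K\quad\neg P,K\vdash\dot p>0}{\Gamma,p>0\vdash\dm{p>0}P}
\]
\end{corollary}

\begin{proof}
Use L with $A\equiv\neg P$, $B\equiv Q$ and $S\equiv K\land\neg P$, where $Q$ is $\true$ or $p>0$.
Here $A$ is closed, while $B$ is open and holds initially.
The second premise of L is a tautology, and (V3) gives the third since $S$ is compact.

It remains to prove $\bx{\neg P}(Q\land S)$.
The premises combine to $\neg P,p\ge0\vdash S\land\dot p>0$, and $p\ge0$ holds initially.
So dW and dI respectively give
\[
\bx{\neg P\land p\ge0}\dot p>0\qquad\text{and}\qquad\bx{\dot p>0}p\ge0.
\]
The pair $(p\ge0,\ \dot p>0)$ is admissible by (ii), so CC with $R\equiv\neg P$ yields $\bx{\neg P}p\ge0$.
By M we get $\bx{\neg P}(S\land\dot p>0)$, which finishes SLyap.
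For SLyap$\&$, Inc also gives $\bx{\neg P}p>0$.
\end{proof}

Corollaries~\ref{cor:dv}--\ref{cor:lyap} contain $4+4+6+2=16$ rules.
Together with Lemmas~\ref{lem:ref} and~\ref{lem:ex}, they prove Theorem~\ref{thm:main}.

\section{Related Work}

\paragraph{Liveness Proof Rules.}
Theorem~\ref{thm:main}, including its corrected side conditions, is due to Tan and Platzer~\cite{TP19}.
The one-step derivations of DR$\langle\cdot\rangle$ and K$\langle\&\rangle$ and the Taylor bound are theirs as well.
They also rely on the continuation theorem (F3) and on the local constancy of arithmetic formulas along solutions, which they take from~\cite{PT18,SJ15}.
The rules they survey originate with Platzer~\cite{P10}, Prajna and Rantzer~\cite{PR07}, Ratschan and She~\cite{RS10}, Sogokon and Jackson~\cite{SJ15}, and Taly and Tiwari~\cite{TT10}.
The staging set rule of~\cite{SJ15} is the closest ancestor of L, and corresponds to the pair $(\neg(P\land Q),Q)$.
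What is new here is the identification of COR and SAR with one circular cut, and the use of other pairs to obtain the remaining rules without barrier certificates.

\paragraph{Later Axiomatizations.}
The extended version~\cite{TP21} of~\cite{TP19} keeps the method of successive refinements.
It adds deductive existence proofs, based on a new axiom for bounded differential ghosts, and an implementation.
Those additions are not reproved here.
We know of no earlier proof of the whole of Theorem~\ref{thm:main} by another method.
Subsequent work addresses completeness, for example for open properties of compact initial value problems~\cite{PQ24}, for robust reachability~\cite{AP26}, and for semialgebraic invariance through local egress~\cite{PP26}.

\paragraph{Circular Reasoning.}
Closing a circular argument by connectedness is the classical continuity or bootstrap method~\cite[Section 1.3]{Tao}, and case (ii) of CC is a form of it.
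The closely related principle of real induction underlies the invariance results in~\cite{GS22,PT18}.
The topological enclosure rule of \dL\ (see, e.g.,~\cite{QP26}) is essentially CC for the pair $(p\ge0,\ p>0)$.
Circular assume-guarantee rules are well known for concurrent programs~\cite{AL95,MC81}.
Saoud, Girard and Fribourg~\cite{SGF21} justify them in continuous time using closed guarantees that outlast their assumptions.

\section{Conclusion}

For polynomial ODEs and arithmetic formulas, the topological reasoning in Tan and Platzer's liveness calculus reduces to one fact.
Two admissible formulas that sustain each other hold on the same initial time interval, and that interval is both open and closed.
This fact handles domain constraints, equational goals and Lyapunov barriers alike.
With the existence axioms and a lower bound on the variant, it yields all sixteen rules under their original side conditions.

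\appendix

\section{Proof Calculus}\label{app:calc}

This appendix derives the three box principles of Section~\ref{sec:calc}.

For M, rule dW turns $Q\vdash R$ into $\bx{Q}(Q\to R)$, so DMP gives each $\bx{Q}F_i$.
Rule dW also proves $\bx{Q}(F_1\to\dots\to F_m\to G)$, and $m$ uses of K give $\bx{Q}G$.

For Tr, M turns $\bx{C}F$ into $\bx{R\land C}F$, and dC with $\bx{R}C$ gives $\bx{R}F$.

For Inc, dI gives $p\cmp0\vdash\bx{\dot p\ge0}p\cmp0$. Now apply Tr with $C\equiv\dot p\ge0$.

\section{Counterexamples}\label{app:cex}

The following examples are not part of the proof. They show that three of its conditions cannot be dropped.

\paragraph{Admissibility.}
Take $u'=1$ from $u=0$, with $R\equiv\true$.
If $A\equiv B\equiv u<1$ (both open) or $A\equiv B\equiv u\le1$ (both closed), then the hypotheses of CC hold and its conclusion fails.

\paragraph{The Clock in BEx.}
The notation of~\cite{TP19} indicates that the bounded formula does not mention $t$.
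This matters for $u'=u^2$ from $u=1,t=0$.
The formula $S\equiv u(1-t)=1$ is bounded for each value of $t$, yet $S\land t\le1$ holds along the whole solution.

\paragraph{The Order $k$.}
The convention $k\ge1$ is implicit in~\cite{TP19}.
For $k=0$, the premises of SP$_c^k\&$ would hold with $u'=0$, $\Gamma\equiv S\equiv u=0$, $Q\equiv\true$, $P\equiv u=1$ and $p=1$, but its conclusion would not.

\end{document}
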